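# Reconstruction and Comparison of Convex Continuous-Time Maximization Problems from the Minimum of the Lagrangian

Claude

*Autonomous unpublished manuscript*

We study the maximization of a convex integral functional under constraints $g\ge0$ with convex $g$, and ask what the infimum $\Theta(u)$ of the Lagrangian says about the maximum. If two such problems of the same dimension have the same $\Theta\not\equiv-\infty$, the bounded components of their pointwise feasible sets agree up to a change of variables. Their optimal values then agree if both solution sets are nonempty and bounded. If the relaxed feasible sets are bounded and the two functionals $\Theta$ are sufficiently close, an inequality between the functionals passes to the optimal values, and our closeness threshold is sharp. Under linear growth and coercivity assumptions, both results extend to Volterra constraints with continuous kernels, the second up to an arbitrarily small error.

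Keywords: Continuous-time programming, reverse convex constraints, Lagrangian duality, comparison theorems, topological degree.

2010 Mathematics Subject Classification: 90C26, 90C46, 49N15.

## 1. Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad\begin{aligned}&\text{maximize}\quad J(x(\cdot))=\int_0^Tf(t,x(t))\,dt\\&\text{subject to}\quad g(t,x(t))\ge0\ \text{ a.e. in }[0,T],\quad x(\cdot)\in L_\infty([0,T],\mathbb R^n),\end{aligned}$$

where $f$ and the components $g_1,\dots,g_m$ of $g$ are convex in $x$. The constraints are thus reverse convex. At each time the feasible set may be disconnected and may contain many local maximizers.

Continuous-time programming goes back to Bellman [3]. Its Lagrangian duality was studied by Zalmai [19] and by Jović and Marinković [12], and asymptotic multiplier rules were recently obtained in [9]. Vicanović and Marinković [18] treated (P) with the theorem of the alternative from [1]. Their optimality condition has an unusual feature: the maximizer is required to *minimize* the Lagrangian. When it holds with a multiplier $\hat u$, the optimal value equals $\Theta(\hat u)$, where

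$$\Theta(u)=\inf_{x(\cdot)\in L_\infty}\int_0^T\big(f(t,x(t))+u'(t)g(t,x(t))\big)\,dt,\qquad u\ge0.\tag{1}$$

However, every other trajectory that satisfies the condition also produces a value of $\Theta$. This raises two questions that do not seem to have been asked. Does $\Theta$ alone determine the maximum of (P)? Does a larger $\Theta$ force a larger maximum?

Standard duality suggests negative answers. The functional $\Theta$ is dual to a different problem, the minimization of $J$ under $g\le0$. Moreover, a dual function in general records only a convexification of the data (Lemaréchal and Renaud [13]). The usual dual of (P) takes the supremum of the Lagrangian. Topological conditions for exactness of such duals are given in [6], but here the supremum is infinite unless the Lagrangian is constant. Exact duality for d.c. constraints (Martínez-Legaz and Volle [14]) uses the conjugates of the individual functions, and these determine the data.

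The closest earlier work is that of Ueing [17] and of Hillestad and Jacobsen [11] on finite-dimensional reverse convex programs. Ueing finds local solutions by solving convex programs with reversed inequalities. Lemma 2.1 applies this reversal at points that need not be optimal.

We answer both questions affirmatively, under hypotheses that involve no differentiability or strict convexity.

- Among problems of the same dimension, any $\Theta\not\equiv-\infty$ determines the bounded components of the pointwise feasible sets and the pointwise strict local maximizers, up to a change of variables. It determines the optimal value among those problems whose solution sets are nonempty and bounded (Theorem 3.3).
- If (P) is feasible and stays bounded under a small relaxation of the constraints, its value is given by an explicit formula in $\Theta$ (Theorem 3.4).
- Suppose that a second problem has a functional $\tilde\Theta$ with $\Theta\le\tilde\Theta\le\Theta+a+c\|u\|_1$. If (P) stays bounded under relaxation by $c>0$, and the second problem under some positive relaxation, then the second value is at least the first (Theorem 3.6). Relaxation by less than $c$ does not suffice.
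- Under linear growth and coercivity assumptions, reconstruction and approximate comparison hold for constraints with a continuous Volterra kernel (Theorem 3.10). These problems do not decompose in time.

The difficulty in the comparison is the direction of the inequality. By separation, $\Theta\le\tilde\Theta$ places a point of the first problem approximately below each point of the second. We need a point of the second above each feasible point of the first. This is a surjectivity statement, which we obtain from degree theory. Composing two approximate comparison maps, as we do, resembles the interleaving argument in the stability theory of persistence [7].

Section 2 contains notation and finite-dimensional tools. Section 3 proves the results for (P), with examples showing their limits, and then treats Volterra constraints. The theorems of [1] and [18] are not used.

## 2. Preliminaries

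We first fix our conventions and then collect the tools needed in Section 3.

### 2.1. Notation

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)'$. Vector inequalities, including strict ones, hold in every component. We put $U=L_\infty([0,T],\mathbb R^m_+)$ and $\|u\|_1=\int_0^T\sum_i|u_i(t)|\,dt$.

A vector function is convex if its components are. The directional derivative of $G_i$ at $x$ in the direction $e$ is $DG_i(x;e)$.

A function $q(t,x)$ is a *convex integrand* if it is Lebesgue measurable in $t$ and, outside a null set of times, is convex in $x$ and uniformly bounded on bounded sets of $x$. It is then uniformly Lipschitz in $x$ on bounded sets. Along any $x(\cdot)\in L_\infty$ its components have bounded measurable subgradients.

### 2.2. Auxiliary results

We use the following classical theorems.

(T1) *Projection and selection* [5, Chapter III]. If a subset of $[0,T]\times\mathbb R^l$ is Lebesgue $\otimes$ Borel measurable, its projection to $[0,T]$ is measurable, and it has a measurable selection over this projection.

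(T2) *Leray's product formula* [8, Theorem 5.1]. Let $\varphi,\psi:\mathbb R^n\to\mathbb R^n$ be continuous, let $B$ be an open ball, and let $x\notin\varphi(\psi(\partial B))$. Then
$$\deg(\varphi\circ\psi,B,x)=\sum_K\deg(\psi,B,K)\deg(\varphi,K,x),$$
where $K$ runs over the bounded components of $\mathbb R^n\setminus\psi(\partial B)$.

(T3) *Relaxation.* Let $Z(t)$ be nonempty closed subsets of a compact set $S\subset\mathbb R^l$, with measurable graph, and let $\beta:S\to\mathbb R^M$ be continuous. Every measurable $\lambda$ with $\lambda(t)\in\operatorname{conv}\beta(Z(t))$ a.e. is a weak* limit of functions $\beta(p^k(\cdot))$, where the $p^k$ are measurable selections of $Z$. This is the Lyapunov–Aumann theorem ([2], [5, Chapter IV]) applied on the intervals of finer and finer partitions.

(T4) *The Kakutani–Fan–Glicksberg theorem* [10]. A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has nonempty convex values and a closed graph.

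For a convex map $G:\mathbb R^n\to\mathbb R^k$, put
$$\Omega(G)=\{x:\ \min_iDG_i(x;e)<0\ \text{ for all }e\ne0\}.$$

**Lemma 2.1.** (a) *The set $\Omega(G)$ is open. A point $x$ belongs to it if and only if $x$ is isolated in $\{z:G(z)\ge G(x)\}$. This holds if and only if the component of $x$ in that set is bounded.*

(b) *For $x\in\Omega(G)$ there is $\sigma>0$ such that, for all $e$ and $z$,*
$$\min_iDG_i(x;e)\le-\sigma\|e\|,\qquad\max_i\big(G_i(z)-G_i(x)\big)\ge\sigma\|z-x\|.\tag{2}$$

(c) *Let $\eta,R>0$. If the component of $x$ in $\{z:G(z)\ge G(x)-\eta\mathbf 1\}$ lies within distance $R$ of $x$, then (2) holds with $\sigma=\eta/R$.*

*Proof.* By convexity,
$$G_i(x+se)\ge G_i(x)+sDG_i(x;e),\qquad s\ge0.\tag{3}$$
If $x\notin\Omega(G)$, then by (3) the set $\{G\ge G(x)\}$ contains a ray from $x$. Conversely, suppose that points $z_l\ne x$ of this set tend to $x$. Any cluster point $e$ of $(z_l-x)/\|z_l-x\|$ then satisfies $DG_i(x;e)\ge0$ for all $i$. This proves the equivalences in (a). Openness follows from upper semicontinuity of $DG_i$ in $(x,e)$ [15, Section 24] and compactness of the unit sphere.

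Compactness also gives the first inequality in (2). It implies the second, because
$$G_i(z)-G_i(x)\ge DG_i(x;z-x)\ge-DG_i(x;x-z).$$

For (c), suppose that $\min_iDG_i(x;e)>-\eta/R$ for a unit vector $e$. By (3), the set in (c) contains a segment from $x$ of length greater than $R$, a contradiction. $\square$

The next lemma is Browder's selection argument [4].

**Lemma 2.2.** *Let $G:\mathbb R^n\to\mathbb R^k$ be convex and $Q:\mathbb R^l\to\mathbb R^k$ continuous. If for each $p$ there is $x$ with $G(x)<Q(p)$, then $G\circ\varphi<Q$ for some continuous $\varphi:\mathbb R^l\to\mathbb R^n$.*

*Proof.* The open sets $\{p:G(x)<Q(p)\}$, $x\in\mathbb R^n$, cover $\mathbb R^l$. Take a locally finite partition of unity $(\alpha_\nu)$ subordinate to this cover, with corresponding points $x_\nu$, and put $\varphi=\sum_\nu\alpha_\nu x_\nu$. $\square$

**Lemma 2.3.** *Let $\psi:\mathbb R^n\to\mathbb R^l$ and $\varphi:\mathbb R^l\to\mathbb R^n$ be continuous, and let $x$ lie in an open ball $B$. Suppose that for every $z\in\partial B$ the segment $[z,\varphi(\psi(z))]$ misses $x$. Then $x=\varphi(p)$ for some $p$. If $l=n$, then $p$ can be taken in a bounded component of $\mathbb R^n\setminus\psi(\partial B)$.*

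*Proof.* The linear homotopy to the identity gives $\deg(\varphi\circ\psi,B,x)=1$, which proves the first assertion. If $l=n$, then (T2) gives a bounded component $K$ with $\deg(\varphi,K,x)\ne0$. $\square$

## 3. Reconstruction and comparison theorems

Throughout, $f$ and $g$ are convex integrands. We compare (P) with a problem $(\tilde{\mathrm P})$ of the same kind, with the same $T$ and $m$ and with $\tilde n$ variables. All its objects carry a tilde. Feasibility is assumed only where stated, and $\sup\emptyset=-\infty$. We write
$$G=(f,g),\qquad F(t)=\{x:g(t,x)\ge0\},\qquad\Omega(t)=\Omega(G(t,\cdot)).$$

**Definition 3.1.** The *dual functional* of (P) is the map $\Theta:U\to[-\infty,\infty)$ given by (1). For $r>0$, problem (P) is *$r$-bounded* if there is $R>0$ such that, for a.e. $t$, the inequality $g(t,x)\ge-r\mathbf 1$ implies $\|x\|\le R$.

**Lemma 3.2.** *Suppose that $\Theta\le\tilde\Theta$ and $\Theta\not\equiv-\infty$. There is $\kappa\in L_1$ with $\int_0^T\kappa\,dt\ge0$ such that, for a.e. $t$ and every $\varepsilon>0$, some continuous $\varphi:\mathbb R^{\tilde n}\to\mathbb R^n$ satisfies*
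$$f(t,\varphi(p))+\kappa(t)<\tilde f(t,p)+\varepsilon,\qquad g(t,\varphi(p))<\tilde g(t,p)+\varepsilon\mathbf 1\quad\text{for all }p.\tag{4}$$
*If $\Theta=\tilde\Theta$, then $\int_0^T\kappa\,dt=0$, and the assertion with the two problems exchanged holds with $-\kappa$.*

*Proof.* For $v\in\mathbb R^m_+$ let $d(t,v)=\inf_x(f(t,x)+v'g(t,x))$. The infimum may be taken over $\mathbb Q^n$, so $d$ is jointly measurable. Choosing at each time the best of the first $k$ rational points, and using monotone convergence, we obtain
$$\Theta(u)=\int_0^Td(t,u(t))\,dt.$$

Fix $u_0\in U$ with $\Theta(u_0)>-\infty$. The function $\kappa_0(t)=\tilde d(t,u_0(t))-d(t,u_0(t))$ is integrable. Define
$$\kappa(t)=\inf\{\tilde d(t,v)-d(t,v):\ v\ge0,\ d(t,v)>-\infty\}.$$
It is measurable by (T1), and $\kappa\le\kappa_0$.

Suppose that $\int\kappa<0$. Choose an integrable $\alpha>\kappa$ with $\int\alpha<0$. By (T1) there is a measurable $v(t)\ge0$ with $d(t,v(t))$ finite and $\tilde d(t,v(t))<d(t,v(t))+\alpha(t)$. Let $u_k$ equal $v$ on
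$$E_k=\{t:\|v(t)\|\le k,\ d(t,v(t))\ge-k\}$$
and $u_0$ elsewhere. Then $\Theta(u_k)$ is finite and
$$0\le\tilde\Theta(u_k)-\Theta(u_k)\le\int_{E_k}\alpha+\int_{[0,T]\setminus E_k}\kappa_0\longrightarrow\int\alpha<0.$$
This contradiction shows that $\int\kappa\ge0$, and hence that $\kappa\in L_1$. If $\Theta=\tilde\Theta$, then $\int\kappa_0=0$, so $\kappa=\kappa_0$. Exchanging the problems then replaces $\kappa$ by $-\kappa$.

Now fix $t$ with $d(t,u_0(t))$ and $\kappa(t)$ finite, and omit it from the notation. Suppose that for some $p$ no point can serve as $\varphi(p)$ in (4). Separation gives $(\lambda,v)\ge0$ with $\lambda+\sum v_i=1$ and
$$\inf_x\big(\lambda(f(x)+\kappa)+v'g(x)\big)\ge\lambda\tilde f(p)+v'\tilde g(p)+\varepsilon.$$
Adding a small positive multiple of $(1,u_0)$ to $(\lambda,v)$ makes $\lambda$ positive and preserves this inequality with $\varepsilon/2$. For $w=v/\lambda$ we get $d(w)+\kappa>\tilde d(w)$, contrary to the definition of $\kappa$. Lemma 2.2 now provides $\varphi$. $\square$

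**Theorem 3.3.** *Suppose that $n=\tilde n$ and $\Theta=\tilde\Theta\not\equiv-\infty$. Then there is $\kappa\in L_1$ with $\int_0^T\kappa\,dt=0$ for which the following hold.*

(1) *For a.e. $t$ there is a unique homeomorphism $\Phi_t:\Omega(t)\to\tilde\Omega(t)$ such that*
$$\tilde f(t,\Phi_t(x))=f(t,x)+\kappa(t),\qquad\tilde g(t,\Phi_t(x))=g(t,x).$$

(2) *For a.e. $t$, the set $\Omega(t)$ contains the bounded components of $F(t)$ and the strict local maximizers of $f(t,\cdot)$ on $F(t)$. The map $\Phi_t$ takes them onto the corresponding objects of $(\tilde{\mathrm P})$.*

(3) *If the sets of global maximizers of both problems are nonempty and bounded in $L_\infty$, the optimal values are equal. In this case $x(t)\mapsto\Phi_t(x(t))$ is a bijection between these sets.*

*Proof.* Take $\kappa$ from Lemma 3.2. Fix $t$ outside the exceptional null set, omit it from the notation, and add $\kappa(t)$ to $f$. For every $\varepsilon>0$ there are continuous maps $\varphi,\psi$ with
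$$G\circ\varphi<\tilde G+\varepsilon\mathbf 1,\qquad\tilde G\circ\psi<G+\varepsilon\mathbf 1.\tag{5}$$

Let $x\in\Omega$ and $y=G(x)$. We show that $y=\tilde G(p)$ for some $p\in\tilde\Omega$. By Lemma 2.1(a) and compactness, there are a ball $B$ centered at $x$ and $\eta>0$ such that
$$\min_i(G_i(z)-y_i)\le-3\eta,\qquad z\in\partial B.$$

Let $\varepsilon<\eta$ and $z\in\partial B$, and let $i$ attain this minimum. By (5) and convexity, $G_i<y_i$ on the segment $[z,\varphi(\psi(z))]$, so this segment misses $x$. Also $\tilde G_i(\psi(z))<y_i-2\eta$. Thus $\psi(\partial B)$ does not meet
$$W=\{p:\tilde G(p)\ge y-2\eta\mathbf 1\}.$$

Lemma 2.3 gives a point $p_\varepsilon$ in a bounded component of $\mathbb R^n\setminus\psi(\partial B)$ with $\varphi(p_\varepsilon)=x$. By (5), $\tilde G(p_\varepsilon)>y-\varepsilon\mathbf 1$, and therefore
$$\{\tilde G\ge\tilde G(p_\varepsilon)-\eta\mathbf 1\}\subset W.$$
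The component of $p_\varepsilon$ in $W$ lies in the same bounded component of $\mathbb R^n\setminus\psi(\partial B)$, hence in $\operatorname{conv}\psi(\partial B)$. In particular $p_\varepsilon\in\tilde\Omega$, and by (2) all sublevel sets of $\tilde G$ are bounded.

By (5), the sets $\operatorname{conv}\psi(\partial B)$ for all $\varepsilon<\eta$ lie in one such sublevel set. Let $R>0$ bound its diameter. Lemma 2.1(c) at $p_\varepsilon$ yields
$$\|\psi(x)-p_\varepsilon\|\le\frac R\eta\max_i\big(\tilde G_i(\psi(x))-\tilde G_i(p_\varepsilon)\big)\le\frac{2R\varepsilon}\eta.$$
Along a sequence $\varepsilon\to0$, the points $p_\varepsilon$ and $\psi(x)$ therefore have a common limit $p$, and $\tilde G(p)=y$. The point $p$ is interior to $W$, so it lies in the same component of $W$ as $p_\varepsilon$ for small $\varepsilon$ in the sequence. This component is bounded, so $p\in\tilde\Omega$.

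By (2), $p$ is the only solution of $\tilde G(p)=y$. Put $\Phi(x)=p$. By symmetry, $\Phi$ is a bijection. For $z\in\Omega$, inequality (2) at $p$ gives
$$\sigma\|\Phi(z)-\Phi(x)\|\le\max_i(G_i(z)-G_i(x)).$$
Hence $\Phi$ is continuous, and likewise its inverse. This proves assertion (1).

The inclusions in assertion (2) follow from Lemma 2.1(a). Strict local maximizers correspond because $\Phi$ is a homeomorphism of open sets that preserves the data.

A bounded component $K$ of $F$ is a compact component of the locally compact space $F\cap\Omega$. It therefore has a compact open neighborhood $N$ in that space. The set $\Phi(N)$ is compact and open in $\tilde F$, so its component $\Phi(K)$ is a component of $\tilde F$. Symmetry completes the proof of assertion (2).

For assertion (3), return to the original $f$. Let $v(t)$ be the supremum of $f(t,\cdot)$ on $F(t)$, and let $M(t)$ be the set where it is attained. A global maximizer takes values in $M(t)$ a.e. Otherwise, (T1) would improve it on a set of positive measure on which the new values are bounded. The same kind of modification shows that the sets $M(t)$ are essentially uniformly bounded.

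For $x\in M(t)$, the set $\{G(t,\cdot)\ge G(t,x)\}$ lies in $M(t)$, so $x\in\Omega(t)$. Assertion (1) gives $\tilde v\ge v+\kappa$, and symmetry gives equality. Thus $\Phi_t(M(t))=\tilde M(t)$ and $\int v=\int\tilde v$. Finally, $\Phi_t(x(t))$ is measurable by (T1), being the unique solution of the equations in assertion (1). $\square$

For $r$-bounded problems the reconstruction is explicit. If $\Theta(u)$ is finite, let $\partial\Theta(u)$ be the set of $y\in L_\infty([0,T],\mathbb R^m)$ such that
$$\Theta(v)\le\Theta(u)+\int_0^T(v-u)'y\,dt\quad\text{for all }v\in U.$$
Otherwise put $\partial\Theta(u)=\emptyset$.

**Theorem 3.4.** *Let* (P) *be feasible and $r$-bounded for some $r>0$. Then every feasible trajectory attains the infimum in (1) for some $u\in U$ with $u\ge\mathbf 1$. Moreover,*
$$\sup\mathrm{(P)}=\sup\Big\{\Theta(u)-\int_0^Tu'y\,dt:\ u\in U,\ u\ge\mathbf 1,\ y\in\partial\Theta(u),\ y\ge0\Big\}.\tag{6}$$

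*Proof.* Let $x(\cdot)$ be feasible, and choose bounded measurable subgradients $\xi_0,\xi_1,\dots,\xi_m$ of $f,g_1,\dots,g_m$ along it. By Lemma 2.1(c), the map $g(t,\cdot)$ satisfies (2) at $x(t)$ with $\sigma=r/(2R)$. Hence $\min_{i\ge1}\xi_i'(t)e\le-\sigma\|e\|$ for all $e$. It follows that $\operatorname{conv}\{\xi_1(t),\dots,\xi_m(t)\}$ contains the ball of radius $\sigma$ about zero.

By (T1) there is therefore $w\in U$ with
$$\sum_{i=1}^mw_i\xi_i=-\xi_0-\sum_{i=1}^m\xi_i.$$
For $u=\mathbf 1+w$, zero is a subgradient of the Lagrangian at $x(t)$. This proves the first assertion. It also shows that $y=g(\cdot,x(\cdot))$ belongs to $\partial\Theta(u)$ and that $J(x)=\Theta(u)-\int u'y$.

Conversely, let $(u,y)$ be as in (6), and put $a=\Theta(u)-\int u'y$. Then $\Theta(v)\le a+\int v'y$ on $U$. The right side is the dual functional of the data $\tilde f=a/T$, $\tilde g=y(t)$, so Lemma 3.2 applies.

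By (2) along a feasible trajectory, the points given by that lemma are bounded uniformly in $t$ and in $\varepsilon\le1$. Letting $\varepsilon\to0$ and using (T1), we find $z\in L_\infty$ with $J(z)\le a$ and $g(t,z(t))\le y(t)$. Consequently
$$\Theta(u)\le J(z)+\int_0^Tu'g(t,z(t))\,dt\le a+\int_0^Tu'y\,dt=\Theta(u).$$
Since $u\ge\mathbf 1$, this forces $J(z)=a$ and $g(t,z(t))=y(t)\ge0$ a.e. $\square$

For these problems, minimizing a Lagrangian is thus a property of all feasible trajectories. The condition of [18] distinguishes among them only when complementary slackness is imposed.

**Example 3.5.** (a) Let $n=1$, $f=e^x$, $g_1=e^x-1$ and $g_2=2e^{-x}-1$. Then
$$\Theta(u)=\int_0^T\Big(2\sqrt{2(1+u_1)u_2}-u_1-u_2\Big)dt.$$
With $w=\sqrt{2u_2/(1+u_1)}$, the supergradient is $(w-1,\,2/w-1)$. Formula (6) maximizes $\int w$ under $1\le w\le2$ and gives the correct value $2T$.

Replacing $e^{\pm x}$ by $\sqrt{1+x^2}\pm x$ gives convex data with the same $\Theta$. Here $\Phi_t(x)=\sinh x$, so the change of variables need not be affine.

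(b) Unbounded components are not determined. Let $n=2$ and
$$f=x_1,\qquad g_1=2-x_1,\qquad g_2=\max\{-x_2,0\}-1,\qquad g_3=2-x_1+x_2.$$
Form $(\tilde{\mathrm P})$ by replacing $g_2$ with $|x_2|-1$. The data agree for $x_2\le0$, and both are nondecreasing in $x_2$ for $x_2\ge0$. Hence $\Theta=\tilde\Theta$, with a finite value at $u=(1,0,0)'$.

Problem (P) has the unique maximizer $(1,-1)$ and the value $T$. Problem $(\tilde{\mathrm P})$ attains the value $2T$ on the ray $x_1=2$, $x_2\ge1$. So boundedness of only one solution set is not enough in Theorem 3.3(3).

(c) Adding an unused variable preserves $\Theta$ and makes $\Omega(t)$ empty. The assumption $n=\tilde n$ therefore cannot be dropped from Theorem 3.3(1).

We now pass from equality to inequality. The dimensions $n$ and $\tilde n$ may differ.

**Theorem 3.6.** *Let $a\in\mathbb R$ and $c,\eta>0$. Suppose that* (P) *is $c$-bounded, that $(\tilde{\mathrm P})$ is $\eta$-bounded, and that*
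$$\Theta(u)\le\tilde\Theta(u)\le\Theta(u)+a+c\|u\|_1\quad\text{for all }u\in U.\tag{7}$$
*Then for every feasible trajectory $x(\cdot)$ of* (P) *there is $\tilde x(\cdot)\in L_\infty$ with*
$$\tilde J(\tilde x)\ge J(x),\qquad\tilde g(t,\tilde x(t))\ge g(t,x(t))\quad\text{a.e. in }[0,T].$$
*In particular, $\sup\mathrm{(P)}\le\sup(\tilde{\mathrm P})$.*

*Proof.* Let $x(\cdot)$ be feasible. By Theorem 3.4, $\Theta\not\equiv-\infty$, and hence $\tilde\Theta\not\equiv-\infty$. The right side of (7) is the dual functional of the data $f+a/T$, $g+c\mathbf 1$. So Lemma 3.2 applies to both inequalities. For a.e. $t$ and every $\varepsilon>0$ it gives continuous maps $\varphi,\psi$ satisfying (4) and
$$\tilde g(t,\psi(z))<g(t,z)+(c+\varepsilon)\mathbf 1\quad\text{for all }z.$$

Fix such a $t$. Let $B$ be an open ball containing $\{z:g(t,z)\ge-c\mathbf 1\}$. By compactness, for small $\varepsilon<\eta$ we have $\min_ig_i(t,z)<-c-2\varepsilon$ on $\partial B$. Also
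$$g(t,\varphi(\psi(z)))<g(t,z)+(c+2\varepsilon)\mathbf 1.$$
Hence, for $z\in\partial B$, some $g_i(t,\cdot)$ is negative at both ends of $[z,\varphi(\psi(z))]$, and so on the whole segment. The segment therefore misses $x(t)$.

By Lemma 2.3, $x(t)=\varphi(p_\varepsilon)$ for some $p_\varepsilon$. Now (4) gives
$$\tilde f(t,p_\varepsilon)>f(t,x(t))+\kappa(t)-\varepsilon,\qquad\tilde g(t,p_\varepsilon)>g(t,x(t))-\varepsilon\mathbf 1.$$
Since $(\tilde{\mathrm P})$ is $\eta$-bounded, the points $p_\varepsilon$ are bounded. A cluster point satisfies the corresponding weak inequalities with $\varepsilon=0$. By (T1) such points can be chosen measurably in $t$. The resulting $\tilde x(\cdot)$ is bounded, and $\tilde J(\tilde x)\ge J(x)+\int\kappa\ge J(x)$. $\square$

Let $V(b)$ denote the value of (P) with the constraints $g\ge b\mathbf 1$.

**Corollary 3.7.** *Let $\varepsilon>0$, let both problems be $2\varepsilon$-bounded, and suppose that*
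$$\Theta(u)-a-\varepsilon\|u\|_1\le\tilde\Theta(u)\le\Theta(u)+a+\varepsilon\|u\|_1\quad\text{for all }u\in U.$$
*Then $V(\varepsilon)-a\le\sup(\tilde{\mathrm P})\le V(-\varepsilon)+a$.*

*Proof.* Apply Theorem 3.6 twice with $c=2\varepsilon$. First compare the data $(f-a/T,\,g-\varepsilon\mathbf 1)$ with $(\tilde f,\tilde g)$. Then compare $(\tilde f,\tilde g)$ with $(f+a/T,\,g+\varepsilon\mathbf 1)$. $\square$

**Example 3.8.** In Theorem 3.6, $c$-boundedness cannot be replaced by $r$-boundedness for any $0<r<c$. Choose $s$ with $\max\{r,c/3\}<s<c$, and put $\delta=(c-s)/2$. For $n=\tilde n=1$, let
$$\begin{aligned}G(x)&=\big(\max\{x,0\};\ \max\{x,-s\},\ \max\{\delta-x,-s\},\ \max\{x,-s\}\big),\\\tilde G(p)&=\big(0;\ \max\{p,-\delta\},\ 2\delta,\ \max\{-p,-\delta\}\big).\end{aligned}$$
The first problem is $r$-bounded and the second is $\delta/2$-bounded. For all $p$ and $x$,
$$G(-\delta)\le\tilde G(p),\qquad\tilde G(0)\le G(x)+(0;c,c,c).$$
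Thus (7) holds with $a=0$. Nevertheless $\sup\mathrm{(P)}=\delta T>0=\sup(\tilde{\mathrm P})$. In particular, the upper bound in (7) cannot be omitted.

We finally allow the constraints to depend on the past, as in Bellman's bottleneck problems:

$$\text{(P')}\qquad\begin{aligned}&\text{maximize}\quad J(x(\cdot)),\qquad x(\cdot)\in L_\infty([0,T],\mathbb R^n),\\&\text{subject to}\quad\Gamma(x)(t):=g(t,x(t))+H(x)(t)\ge0\ \text{ a.e. in }[0,T],\end{aligned}$$

where $H(x)(t)=\int_0^th(t,s,x(s))\,ds$. The dual functional is now $\Theta(u)=\inf_x\big(J(x)+\int_0^Tu'\Gamma(x)\,dt\big)$. We assume that, for some $C_0,\sigma>0$:

(i) $h:[0,T]^2\times\mathbb R^n\to\mathbb R^m$ is continuous, and convex in $x$;

(ii) $\|g(t,x)\|+\|h(t,s,x)\|\le C_0(1+\|x\|)$;

(iii) $\min_ig_i(t,x)\le C_0-\sigma\|x\|$.

For the linear constraints $x(t)\ge0$, $Ax(t)\le b(t)+\int_0^tK(t,s)x(s)\,ds$, hypothesis (iii) is Tyndall's condition [16] that $x\ge0$ and $Ax\le0$ imply $x=0$. Below, $C$ denotes constants that may change from line to line.

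**Lemma 3.9.** *Assume* (i)–(iii).

(a) *For a.e. $t$ and all $x,z\in\mathbb R^n$,*
$$\sigma\|z-x\|\le\max_i\big(g_i(t,z)-g_i(t,x)\big).\tag{8}$$
*If $x,z\in L_\infty$ and $\Gamma(z)\le\Gamma(x)+\delta\mathbf 1$, where $\delta\in L_1$ is nonnegative, then*
$$\|z(t)-x(t)\|\le C\Big(\delta(t)+\int_0^t\delta(s)\,ds\Big)\quad\text{a.e.}\tag{9}$$

(b) *Let $a\in\mathbb R$ and $y\in L_\infty$. If $\Theta(u)\le a+\int u'y$ for all $u\in U$, there is $x\in L_\infty$ with $J(x)\le a$ and $\Gamma(x)\le y$.*

*Proof.* (a) Denote the right side of (8) by $\mu$. Convexity gives $g(t,x+\tau(x-z))\ge g(t,x)-\tau\mu\mathbf 1$ for $\tau>0$. Use (iii), divide by $\tau$ and let $\tau\to\infty$ to obtain (8).

By (ii) and convexity, $g$ and $h$ are globally Lipschitz in $x$. Hence (8) gives
$$\sigma\|z(t)-x(t)\|\le\delta(t)+C\int_0^t\|z(s)-x(s)\|\,ds,$$
and Gronwall's inequality yields (9).

(b) Let $\mathcal A\subset\mathbb R\times L_1$ be the convex set of pairs $(a,y)$ such that $J(x)\le a$ and $\Gamma(x)\le y$ for some $x\in L_\infty$. We claim that a pair $(a,y)$ in its closure with $y\in L_\infty$ belongs to $\mathcal A$.

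Take $(a_k,y_k)\in\mathcal A$ tending to $(a,y)$, with corresponding $x_k$. After passing to a subsequence, $y_k\to y$ a.e. under an integrable majorant. Comparing $x_k$ with zero in (9), we get
$$\|x_k(t)\|\le C(1+\|y_k(t)\|+\|y_k\|_1).$$
The $x_k$ thus have an integrable majorant and form a relatively weakly compact set in $L_1$. By Mazur's lemma, convex combinations of their tails converge a.e. to some $x$. The displayed bound gives $x\in L_\infty$. Convexity and dominated convergence give $\Gamma(x)\le y$. Since $f(t,x)\ge-C(1+\|x\|)$, Fatou's lemma gives $J(x)\le a$. This proves the claim.

If $y\in L_\infty$ and $(a,y)\notin\mathcal A$, separation therefore gives $\lambda\ge0$ and $v\in U$ with
$$\inf_x\Big(\lambda J(x)+\int v'\Gamma(x)\Big)>\lambda a+\int v'y.$$
By (9), this applies to the pair $(J(0)-1,\Gamma(0))$. Testing with $x=0$ shows that $\lambda>0$ for this pair. Hence $\Theta(u_0)>-\infty$ for some $u_0$.

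For a general pair we may now add a small multiple of $(1,u_0)$ to $(\lambda,v)$ and assume $\lambda>0$. Then $u=v/\lambda$ satisfies $\Theta(u)>a+\int u'y$, which proves (b). $\square$

**Theorem 3.10.** *Consider two problems of the form* (P') *that satisfy* (i)–(iii).

(1) *If $\Theta=\tilde\Theta$, there is a unique bijection $\Phi$ between their spaces of trajectories with $\tilde J\circ\Phi=J$ and $\tilde\Gamma\circ\Phi=\Gamma$. It is bi-Lipschitz in $L_\infty$. For each $\tau$, the restriction of $\Phi(x)$ to $[0,\tau]$ depends only on that of $x$.*

(2) *Suppose that (7) holds for some $a$ and $c$. Then for every $x\in L_\infty$ and $\varepsilon>0$ there is $\tilde x\in L_\infty$ with*
$$\tilde J(\tilde x)\ge J(x)-\varepsilon,\qquad\tilde\Gamma(\tilde x)\ge\Gamma(x)-\varepsilon\mathbf 1\quad\text{a.e. in }[0,T].$$

*Proof.* For assertion (1), fix $x$. Two applications of Lemma 3.9(b) give $\tilde x$ and $z$ with
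$$(J,\Gamma)(z)\le(\tilde J,\tilde\Gamma)(\tilde x)\le(J,\Gamma)(x).$$
By (9), $z=x$, so equality holds throughout. Put $\Phi(x)=\tilde x$. Inequality (9) for the second problem gives uniqueness, and symmetry gives bijectivity. The remaining claims follow from (9), because $\Gamma$ and $\tilde\Gamma$ are Lipschitz and nonanticipative.

For assertion (2), fix $x$ and $\varepsilon\le1$. We construct pointwise comparison maps along a relaxed trajectory, and then choose that trajectory by a fixed point argument. The constants $C,C_1$ depend only on the data, $c$ and $\|x\|_\infty$.

*Step 1: a pointwise map in the reverse direction.* Let $q\in\mathbb Q^n$, and let $E$ be an interval with $|E|\,\|q\|\le1$. Let $z$ equal $q$ on $E$ and zero elsewhere. Then $\|H(z)\|_\infty+\|\Gamma(z)\|_1\le C$.

The upper bound in (7) and Lemma 3.9(b) give $\tilde z$ with $\tilde\Gamma(\tilde z)\le\Gamma(z)+c\mathbf 1$. By (9), $\|\tilde z\|_1\le C$, and hence $\|\tilde H(\tilde z)\|_\infty\le C$. Therefore $\tilde g(t,\tilde z(t))\le g(t,q)+C\mathbf 1$ a.e. on $E$.

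Cover $[0,T]$ by such intervals and let $q$ vary. By density and Lemma 2.2, after increasing $C$, for a.e. $t$ there is a continuous $\psi_t:\mathbb R^n\to\mathbb R^{\tilde n}$ with
$$\tilde g(t,\psi_t(q))\le g(t,q)+C\mathbf 1,\qquad\|\psi_t(q)\|\le C(1+\|q\|).\tag{10}$$
The second bound follows from the first, (ii), and (8) for $\tilde g$.

*Step 2: relaxed trajectories.* Put $\rho(t)=\rho_0e^{\omega t}$, where $\rho_0,\omega\ge1$ will be fixed in Step 3. Let $S$ be the closed unit ball of $\mathbb R^{\tilde n}$. Choose points $p_1,\dots,p_M\in S$ and a continuous partition of unity $\beta=(\beta_1,\dots,\beta_M)$ on $S$ with the following property. Whenever $\beta_j(p)>0$, replacing the argument $\rho(s)p$ by $\rho(s)p_j$ changes each component of $\tilde f,\tilde g,\tilde h$ by at most $\varepsilon$, at all times outside a null set. Write $\pi_j(t)=\rho(t)p_j$.

Let $\Lambda$ be the set of $\lambda\in L_\infty([0,T],\mathbb R^M_+)$ with $\sum_j\lambda_j=1$. In the weak* topology it is compact, convex and metrizable. For $\lambda\in\Lambda$ and a tuple $z=(z_1,\dots,z_M)$ of trajectories, put
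$$J^\lambda(z)=\int_0^T\sum_j\lambda_j(t)f(t,z_j(t))\,dt,\qquad H^\lambda(z)(t)=\int_0^t\sum_j\lambda_j(s)h(t,s,z_j(s))\,ds.$$
For fixed $z$, both depend continuously on $\lambda\in\Lambda$. For $H^\lambda(z)$ this holds in the uniform norm, since these functions are equicontinuous by (i).

Call $z$ *admissible for $\lambda$* if, for all $j$ and a.e. $t$,
$$\begin{gathered}\|z_j(t)\|\le C_1\rho(t),\qquad J^\lambda(z)\le\tilde J^\lambda(\pi)+\varepsilon,\\g(t,z_j(t))+H^\lambda(z)(t)\le\tilde g(t,\pi_j(t))+\tilde H^\lambda(\pi)(t)+\varepsilon\mathbf 1.\end{gathered}\tag{11}$$
We show that, for a suitable $C_1$, every $\lambda$ has an admissible tuple.

Suppose first that all $\lambda_j$ are bounded away from zero. By (T3) there are measurable partitions of $[0,T]$ whose indicator functions $\chi_j^k$ tend weak* to $\lambda_j$. Put $w^k=\sum_j\chi_j^k\pi_j$. The lower bound in (7) and Lemma 3.9(b) give $x^k$ with
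$$J(x^k)\le\tilde J(w^k),\qquad\Gamma(x^k)\le\tilde\Gamma(w^k).\tag{12}$$
Since $\rho\ge1$ is increasing, (ii) and (9) give $\|x^k(t)\|\le C_1\rho(t)$. This defines $C_1$.

Pass to a subsequence along which $H(x^k)$ converges uniformly and each $\chi_j^kx^k$ converges weak*. Write the latter limit as $\lambda_jz_j$, so that $\|z_j\|\le C_1\rho$. For any scalar convex integrand $q$, the subgradient inequality at $z_j$ gives
$$\liminf_k\int_E\chi_j^k(s)q(s,x^k(s))\,ds\ge\int_E\lambda_j(s)q(s,z_j(s))\,ds\tag{13}$$
for every measurable $E$. Indeed, the linear term vanishes in the limit, because $\chi_j^k(x^k-z_j)\to0$ weak*.

It follows that $\lim H(x^k)\ge H^\lambda(z)$ and $\liminf J(x^k)\ge J^\lambda(z)$. Also $\tilde J(w^k)\to\tilde J^\lambda(\pi)$, and $\tilde H(w^k)\to\tilde H^\lambda(\pi)$ uniformly. Multiply the second inequality of (12) by $\chi_j^k$, integrate over $E$, and use (13). Since $E$ is arbitrary and $\lambda_j>0$, we obtain (11) with zero in place of $\varepsilon$.

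For general $\lambda$, apply this to $(1-\tau)\lambda+\tau\mathbf 1/M$. The bound on $z$ does not depend on $\tau$, so for small $\tau>0$ we obtain (11) for $\lambda$ with $\varepsilon/2$. That tuple is then admissible on a neighborhood of $\lambda$.

Conditions (11) are convex in $z$. A finite partition of unity $(\alpha_\nu)$ on $\Lambda$ therefore gives fixed tuples $z^\nu$ such that
$$z(\lambda)=\sum_\nu\alpha_\nu(\lambda)z^\nu$$
is admissible for $\lambda$, for every $\lambda\in\Lambda$.

*Step 3: pointwise surjectivity.* Define
$$\varphi_{\lambda,t}(p)=\sum_j\beta_j(p)z_j(\lambda)(t),\qquad Z(\lambda,t)=\{p\in S:\varphi_{\lambda,t}(p)=x(t)\}.$$
We choose $\rho_0$ and $\omega$ so that, for each $\lambda$, the set $Z(\lambda,t)$ is nonempty for a.e. $t$.

By (ii), both Volterra terms in (11) are bounded in norm by $C\int_0^t\rho\le C\rho(t)/\omega$. Convexity and the choice of $\beta$ give
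$$g(t,\varphi_{\lambda,t}(p))\le\tilde g(t,\rho(t)p)+\big(2+C\rho(t)/\omega\big)\mathbf 1.\tag{14}$$
By (10), there is $\theta>0$, depending only on the constant in (10), such that for large $\rho_0$ the map $\psi_t/\rho(t)$ sends the ball $\|q\|\le\theta\rho(t)$ into $S$. On this ball put $Q(q)=\varphi_{\lambda,t}(\psi_t(q)/\rho(t))$. From (8), (10) and (14),
$$\|x(t)+q-Q(q)\|\le C\big(1+\rho(t)/\omega\big).$$
Here $C$ does not depend on $\rho_0$, $\omega$, $M$ or $\lambda$. Fix $\rho_0$ and $\omega$ so large that the right side is at most $\theta\rho(t)$. Brouwer's theorem, applied to $q\mapsto x(t)+q-Q(q)$, gives a point with $Q(q)=x(t)$. Thus $Z(\lambda,t)\ne\emptyset$.

*Step 4: the fixed point.* Let
$$\mathcal T(\lambda)=\{\mu\in\Lambda:\ \mu(t)\in\operatorname{conv}\beta(Z(\lambda,t))\text{ a.e.}\}.$$
This set is convex, and it is nonempty by Step 3 and (T1).

To check that the graph is closed, let $\lambda^k\to\lambda$ and $\mu^k\to\mu$ in $\Lambda$, with $\mu^k\in\mathcal T(\lambda^k)$. Then $z(\lambda^k)\to z(\lambda)$ uniformly. So for a.e. $t$, every cluster point of a sequence $p^k\in Z(\lambda^k,t)$ lies in $Z(\lambda,t)$. The distance from $\mu^k(t)$ to $\operatorname{conv}\beta(Z(\lambda,t))$ therefore tends to zero, and Mazur's lemma gives $\mu\in\mathcal T(\lambda)$.

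By (T4) there is $\lambda\in\mathcal T(\lambda)$. For $z=z(\lambda)$ we have $\sum_j\lambda_jz_j=x$. Hence $J^\lambda(z)\ge J(x)$ and $H^\lambda(z)\ge H(x)$ by convexity.

By (T3), choose measurable $p^k(t)\in Z(\lambda,t)$ with $\beta(p^k(\cdot))\to\lambda$ weak*, and put $\tilde x^k=\rho p^k$. Multiply the last inequality of (11) by $\beta_j(p^k(t))$ and sum over $j$. Since $\sum_j\beta_j(p^k(t))z_j(t)=x(t)$, we get
$$\Gamma(x)(t)\le\tilde g(t,\tilde x^k(t))+\tilde H^\lambda(\pi)(t)+2\varepsilon\mathbf 1.$$
For large $k$, continuity in $\lambda$ and the choice of $\beta$ give
$$\tilde H^\lambda(\pi)\le\tilde H(\tilde x^k)+(1+T)\varepsilon\mathbf 1,\qquad\tilde J^\lambda(\pi)\le\tilde J(\tilde x^k)+(1+T)\varepsilon.$$
Together with (11), this shows that $\tilde x^k$ satisfies both required inequalities with $(3+T)\varepsilon$ in place of $\varepsilon$. As $\varepsilon$ was arbitrary, the proof is complete. $\square$

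## References

[1] A. V. Arutyunov, S. E. Zhukovskiy, B. Marinković: *Theorems of the alternative for systems of convex inequalities*, Set-Valued Var. Anal. 27 (2019) 51–70.

[2] R. J. Aumann: *Integrals of set-valued functions*, J. Math. Analysis Appl. 12 (1965) 1–12.

[3] R. Bellman: *Bottleneck problems and dynamic programming*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 947–951.

[4] F. E. Browder: *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968) 283–301.

[5] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin (1977).

[6] V. Chandrasekaran, T. Duff, J. I. Rodriguez, K. Shu: *Lagrangian dual sections: a topological perspective on hidden convexity*, arXiv:2510.06112 (2025).

[7] D. Cohen-Steiner, H. Edelsbrunner, J. Harer: *Stability of persistence diagrams*, Discrete Comput. Geom. 37 (2007) 103–120.

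[8] K. Deimling: *Nonlinear Functional Analysis*, Springer, Berlin (1985).

[9] M. R. C. do Monte, R. B. Moreira, V. A. de Oliveira: *Asymptotic KKT conditions for continuous-time nonlinear programming*, arXiv:2605.12751 (2026).

[10] I. L. Glicksberg: *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952) 170–174.

[11] R. J. Hillestad, S. E. Jacobsen: *Reverse convex programming*, Appl. Math. Optim. 6 (1980) 63–78.

[12] A. Jović, B. Marinković: *Saddle point optimality criteria and duality for convex continuous-time programming problem*, Filomat 36 (2022) 3797–3808.

[13] C. Lemaréchal, A. Renaud: *A geometric study of duality gaps, with applications*, Math. Program. 90 (2001) 399–427.

[14] J.-E. Martínez-Legaz, M. Volle: *Duality in d.c. programming: the case of several d.c. constraints*, J. Math. Analysis Appl. 237 (1999) 657–671.

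[15] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[16] W. F. Tyndall: *A duality theorem for a class of continuous linear programming problems*, J. Soc. Indust. Appl. Math. 13 (1965) 644–666.

[17] U. Ueing: *A combinatorial method to compute a global solution of certain non-convex optimization problems*, in: Numerical Methods for Non-Linear Optimization, F. A. Lootsma (ed.), Academic Press, London (1972) 223–230.

[18] J. Vicanović, B. Marinković: *Necessary optimality conditions for convex continuous-time optimization problems*, J. Convex Analysis 30/1 (2023) 5–16.

[19] G. J. Zalmai: *Optimality conditions and Lagrangian duality in continuous-time nonlinear programming*, J. Math. Analysis Appl. 109 (1985) 426–452.
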